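\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=0.9in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\D}[1]{(\mathrm{D}_{#1})}
\newcommand{\tod}{\overset{\mathcal D}{\to}}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}

\title{Domains of attraction for sums of irregularly observed long memory processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A long memory linear process, in discrete or continuous time, is observed at the epochs of an independent renewal process with an arbitrary step distribution. We prove that the sum of the observations has a nondegenerate limit law, under some centering and scaling, if and only if its variance is regularly varying, and we express this as explicit conditions on the steps. The only possible limits are the normal law and the normal variance mixtures found by Ould Haye and Philippe. Each mixture arises exactly when the tail of the steps is regularly varying with the corresponding index. The normal law arises for a larger class than was known, which we determine. Whenever a limit law exists, a functional limit theorem holds as well, with only two moments for the noise.
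\end{abstract}

\section{Introduction}

Records in astronomy, finance and the environmental sciences are often taken at uneven times that the observer does not control. A simple model for such data is
\begin{equation}\label{sampled}
Y_k=X_{T_k},\qquad T_k=\Delta_1+\cdots+\Delta_k,\qquad T_0=0,
\end{equation}
where $X$ is stationary and the steps $\Delta_j$ are positive, i.i.d.\ and independent of $X$. We are interested in the case where $X$ has long memory, with parameter $0<d<1/2$.

\citet{PV} found that heavy-tailed steps can weaken or remove the long memory. For Gaussian $X$ and steps with finite mean, \citet{PRV} obtained a fractional Brownian limit for the partial sums of $Y$. The work closest to ours is Theorem 1 of \citet{OP1}. There $X$ is a linear process, and the steps either have finite mean or have a regularly varying tail of index $-\alpha$, $0<\alpha\le1$. The standardized sum of $Y_1,\dots,Y_n$ is shown to be asymptotically normal unless $1-2d<\alpha<1$. In that range the limit is a normal variance mixture $\sqrt{Z(\alpha,d)}N$, where $Z(\alpha,d)$ is a double integral of a stable subordinator. \citet{OP2} carried this over to L\'evy-driven moving averages, under the same hypotheses on the steps. Both theorems give sufficient conditions for the convergence of a single sum.

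In this paper we make no assumption on the law of the steps, and we treat discrete and continuous time together. Theorem \ref{main} gives a necessary and sufficient condition for a limit law to exist. It shows that the laws just described are the only possible ones, and it identifies the domain of attraction of each. For instance, with $m(x)=\E\min(\Delta_1,x)$ and covariances asymptotic to a multiple of $h^{2d-1}$, the sum is asymptotically normal if and only if one of the two functions
\[
m(x),\qquad \int_1^x\frac{y^{2d-1}}{m(y)}\,dy
\]
is slowly varying. The theorem also strengthens every convergence to a functional one, with no extra moment assumption, and it allows a slowly varying factor in the coefficients of $X$. The non-Gaussian limit processes are relatives of those found for random walks in random scenery by \citet{KS} and, for strongly correlated sceneries, by \citet{LN}.

The main difficulty is necessity. That convergence of the whole partial sum process forces regular variation is classical \citep{Lam}, but we assume the convergence of one marginal only. The statement is therefore in the spirit of the converse theorem of \citet{DK} for occupation times. Their proof uses an explicit asymptotic formula for the Laplace transforms of all moments, which we do not have for the conditional variance of the sum. Instead we compare its moment of order $k$ at time $n$ with its moment of order $ck$ at time $cn$, and let $k\to\infty$. This recovers the growth of the variance from the limit law alone; see \eqref{key}. The idea of conditioning on $T$, so as to reduce the problem to the conditional variance, is taken from \citet{OP1}.

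Section 2 contains a technical lemma on the renewal process and determines when the variance of the sum is regularly varying. The main theorem is stated and proved in Section 3. The lemmas are proved in Section 4.

\section{Sampling a covariance-stationary process at arbitrary renewal times}

The time set $\mathbb T$ is $\mathbb Z$ or $\mathbb R$, and $\Delta_1$ has any law on $\mathbb T\cap(0,\infty)$. We put
\[
r=1-2d\in(0,1).
\]
We write $\RV(\beta)$ for regular variation at infinity with index $\beta$, $\|\cdot\|_k$ for the $L^k(P)$ norm and $[x]$ for the integer part. The relation $u\asymp u'$ means that $u/u'$ stays between two positive constants, and $C$ is a constant that may change from line to line.

We use Potter's bounds, Karamata's theorem, the inversion theorem and the monotone density theorem \citep[Theorems 1.5.6, 1.5.11, 1.5.12, 1.7.2]{BGT}. We also use the following standard criterion.
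\begin{quote}
(R) A positive monotone sequence with $u_{n+1}\sim u_n$ is regularly varying as soon as $u_{2n}/u_n$ and $u_{3n}/u_n$ have limits in $(0,\infty)$.
\end{quote}
Indeed, $u_{[\lambda x]}/u_{[x]}$ then converges for every $\lambda$ in the dense group $\{2^i3^j:i,j\in\mathbb Z\}$. The limit is multiplicative and monotone in $\lambda$, hence a power, and monotonicity extends the convergence to all $\lambda>0$.

In this section $X$ is a centered covariance-stationary process with a continuous covariance function satisfying
\begin{equation}\label{cov}
\sigma_X(h)\sim\gamma(h)\quad\text{as }h\to\infty,
\end{equation}
where $\gamma\in\RV(-r)$ is positive and continuous on $[1,\infty)$. Let
\[
Q_n=\Var\Big(\sum_{k=1}^nY_k\,\Big|\,T\Big)=\sum_{j,k=1}^n\sigma_X(T_k-T_j),\qquad v_n=\Var\Big(\sum_{k=1}^nY_k\Big)=\E Q_n,
\]
and
\[
m(x)=\E\min(\Delta_1,x),\qquad W(x)=\int_1^x\frac{\gamma(y)}{m(y)}\,dy .
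\]
We define one condition for each $\alpha\in[r,1]$:
\begin{center}
\begin{tabular}{ll}
$\D r$ & $W$ is slowly varying;\\
$\D\alpha$, $r<\alpha<1$ & $P(\Delta_1>x)\in\RV(-\alpha)$;\\
$\D 1$ & $m$ is slowly varying.
\end{tabular}
\end{center}

It is convenient to replace $\sigma_X$ by the more regular kernel
\begin{equation}\label{g}
g(x)=c_0\int_1^\infty e^{-|x|/y}\,\gamma(y)\frac{dy}{y},
\end{equation}
with $c_0$ chosen so that $g(0)=1$. The substitution $y=xz$ and Potter's bounds give $g(x)\sim c_0\Gamma(r)\gamma(x)$. Being a mixture of exponentials, $g$ is positive definite on $\mathbb R$, and it is strictly decreasing and log-convex on $[0,\infty)$. For finite sets of indices $I,J$ put
\[
H(I,J)=\sum_{j\in I}\sum_{k\in J}g(T_k-T_j),\qquad H(I)=H(I,I),\qquad H_n=H(\{1,\dots,n\}),
\]
\[
w_n=\E H_n,\qquad \rho(h)=\E g(T_h),\qquad V_n=\sum_{h=0}^{n-1}\rho(h),\qquad \theta_n=\frac{n\rho(n)}{V_n}.
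\]
If $I$ is a block of $n$ consecutive indices, then $H(I)$ has the law of $H_n$. Disjoint blocks give independent variables.

\begin{lem}\label{tech}
(i) With $q=\E e^{-\Delta_1}<1$, we have $P(T_h\le x)\le e^xq^h$.\\
(ii) We have $w_n-w_{n-1}=2V_n-1$ and $nV_n\le w_n\le2nV_n$. In particular $w_n/n$ is nondecreasing and $w_{n+1}\sim w_n$.\\
(iii) For every nonincreasing $f:[0,\infty)\to[0,\infty)$ and all integers $k,n\ge1$,
\[
\Big\|\sum_{h=0}^{n-1}f(T_h)\Big\|_k\le k\sum_{h=0}^{n-1}\E f(T_h).
\]
In particular $\|H_n\|_k\le2kw_n$.\\
(iv) There is $\kappa\in(0,\infty)$ such that $\E|Q_n-\kappa H_n|=o(w_n)$. In particular $v_n\sim\kappa w_n$.
\end{lem}
\begin{proof}
See Section 4.
\end{proof}

Define $b_n>0$ by $\E e^{-\Delta_1/b_n}=e^{-1/n}$, and for $r<\alpha\le1$ let
\[
C_{\alpha,r}=(\alpha-r)(2\alpha-r)\frac{\Gamma(r)}{2\alpha\Gamma(r/\alpha)}.
\]

\begin{prop}\label{var}
Assume \eqref{cov}. The sequence $v_n$ is regularly varying if and only if $\D\alpha$ holds for some $\alpha\in[r,1]$, and its index is then $2-r/\alpha$. Condition $\D r$ is equivalent to $\theta_n\to0$. Under $\D\alpha$ with $r<\alpha\le1$,
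\begin{equation}\label{wn}
\E e^{-\lambda T_n/b_n}\to e^{-\lambda^\alpha}\quad(\lambda>0),\qquad w_n\sim\frac{n^2g(b_n)}{C_{\alpha,r}}.
\end{equation}
\end{prop}

\begin{proof}
By Lemma \ref{tech}(iv) we may work with $w_n$. Since $n\le w_n\le n^2$, its index, if it has one, is $2-\beta$ with $0\le\beta\le1$. By Lemma \ref{tech}(ii), Karamata's theorem and the monotone density theorem, $w_n\in\RV(2-\beta)$ if and only if $V_n\in\RV(1-\beta)$. For $\beta<1$ this is in turn equivalent to $\rho\in\RV(-\beta)$, and then
\begin{equation}\label{wrho}
w_n\sim\frac{2n^2\rho(n)}{(1-\beta)(2-\beta)}.
\end{equation}

Let $U(y)=-1/\log\E e^{-\Delta_1/y}$. This is an increasing bijection of $(0,\infty)$, and its inverse $b$ satisfies $b(n)=b_n$. Concavity of $\lambda\mapsto-\log\E e^{-\lambda\Delta_1}$ gives $U(2y)\le2U(y)$, hence $b(2t)\ge2b(t)$. By \eqref{g},
\begin{equation}\label{rho}
\rho(t)=c_0\int_1^\infty e^{-t/U(y)}\gamma(y)\frac{dy}y,
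\end{equation}
and this formula extends $\rho$ to a convex decreasing function on $[0,\infty)$.

Consider first $\beta<1$. By \eqref{rho}, $\rho$ is the Laplace transform of a probability law which, for large $t$, gives to $[0,1/t]$ the mass
\[
c_0\int_{b(t)}^\infty\gamma(y)\frac{dy}{y}\sim\frac{g(b(t))}{\Gamma(1+r)}.
\]
By Karamata's Tauberian theorem \citep[Theorem 1.7.1$'$]{BGT}, $\rho\in\RV(-\beta)$ if and only if $g\circ b\in\RV(-\beta)$, and then
\begin{equation}\label{rhob}
\rho(t)\sim\frac{\Gamma(1+\beta)}{\Gamma(1+r)}\,g(b(t)).
\end{equation}
Composing with $g^{-1}$, we see that this holds if and only if $b\in\RV(\beta/r)$. As $b(2t)\ge2b(t)$, we must have $\beta\ge r$, so $\alpha=r/\beta$ lies in $(r,1]$. Now $b\in\RV(1/\alpha)$ if and only if $U\in\RV(\alpha)$, that is, if and only if $1-\E e^{-\lambda\Delta_1}$ is regularly varying at $0$ with index $\alpha$. By Corollary 8.1.7 of \citet{BGT}, this means $P(\Delta_1>x)\in\RV(-\alpha)$ when $\alpha<1$, and $m\in\RV(0)$ when $\alpha=1$. In either case it is $\D\alpha$. The first part of \eqref{wn} follows from $\E e^{-\lambda T_n/b_n}=\exp(-U(b_n)/U(b_n/\lambda))$, and the second from \eqref{wrho} and \eqref{rhob}.

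Now let $\beta=1$. Since $V_{2n}-V_n\le n\rho(n)\le2(V_n-V_{[n/2]})$, the sequence $V_n$ is slowly varying if and only if $\theta_n\to0$. From $1-e^{-z}\asymp\min(z,1)$ we get $U(y)\asymp y/m(y)$ on $[1,\infty)$. Hence
\[
W(x)\asymp\int_1^xU(y)\gamma(y)\frac{dy}y,\qquad W(2x)-W(x)\asymp U(x)\gamma(x).
\]
So $\omega(x)=U(x)\gamma(x)/W(x)$ is bounded on $[2,\infty)$, and $\D r$ is equivalent to $\omega(x)\to0$. Uniformly in $n\ge1$ and $y\ge1$ we have $\sum_{h=0}^{n-1}e^{-h/U(y)}\asymp\min(n,U(y))$. Therefore, for large $n$,
\[
V_n\asymp W(b_n)+U(b_n)\gamma(b_n)\asymp W(b_n).
\]
Keeping only $y\ge b_n$ in \eqref{rho} gives $\omega(b_n)\le C\theta_n$. Also $\omega(x)\le C\omega(b_n)$ for $b_n\le x\le b_{n+1}$. Thus $\theta_n\to0$ implies $\D r$.

Conversely, fix $K\ge1$ and split the integral \eqref{rho} at $x=b(n/K)$. The quantity $ne^{-n/U(y)}$ is at most $Ke^{-K}U(y)$ for $y\le x$, and at most $n=KU(x)$ for $y>x$. Hence, for large $n$,
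\[
\theta_n\le CK\big(e^{-K}+\omega(b(n/K))\big),
\]
with $C$ independent of $K$. Letting $n\to\infty$ and then $K\to\infty$ shows that $\D r$ implies $\theta_n\to0$.
\end{proof}

\begin{rem}\label{ex}
Take $\gamma(x)=Cx^{-r}$. Condition $\D1$ covers finite means and tails in $\RV(-1)$, and $\D r$ covers tails in $\RV(-\alpha)$ with $0\le\alpha\le r$. Neither requires a regularly varying tail. The bound $\limsup xP(\Delta_1>x)<\infty$ makes $m(2x)-m(x)$ bounded, and so implies $\D1$. The bound $\liminf x^rP(\Delta_1>x)>0$ makes $W(2x)-W(x)$ bounded, and so implies $\D r$.

As an example, let
\[
P(\Delta_1=2^j)=(2^p-1)2^{-pj},\qquad j\ge1,
\]
with $p>0$. The tail is of order $x^{-p}$ but is not regularly varying. Condition $\D1$ holds for $p\ge1$, and $\D r$ holds for $p\le r$. For $r<p<1$ we have $m(x)\asymp x^{1-p}$ and $W(x)\asymp x^{p-r}$ at infinity, so no $\D\alpha$ holds.
\end{rem}

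\section{Limit laws for the sums of the sampled process}

If $\mathbb T=\mathbb Z$, let $\varepsilon(f)=\sum_jf(j)\varepsilon_j$, where the $\varepsilon_j$ are i.i.d.\ and centered. If $\mathbb T=\mathbb R$, let $\varepsilon(f)=\int f(s)\,d\varepsilon_s$, where $(\varepsilon_s)$ is a centered two-sided L\'evy process. In both cases we call $\varepsilon$ a noise, and we assume $\sigma_\varepsilon^2=\E\varepsilon_1^2<\infty$. Integrals over $\mathbb Z$ are sums, and $|f|_2$, $|f|_\infty$ are the $L^2(\mathbb T)$ and supremum norms. Thus $\E\varepsilon(f)^2=\sigma^2_\varepsilon|f|_2^2$.

From now on $X$ is (a measurable version of) the linear process
\begin{equation}\label{lin}
X_t=\varepsilon\big(a(t-\cdot)\big),
\end{equation}
where the noise is independent of $T$ and is scaled so that $\sigma_\varepsilon=1$. We assume that
\begin{equation}\label{a}
a\in L^2(\mathbb T),\qquad a(x)=0\ \text{ for }x<0,\qquad a\text{ is eventually positive and in }\RV(d-1).
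\end{equation}
This contains the case $a(x)\sim C_dx^{d-1}$ of \citet{OP1,OP2}. The covariance $\sigma_X(h)=\int a(s)a(s+h)\,ds$ is continuous. Potter's bounds and dominated convergence give the usual equivalent
\[
\sigma_X(h)\sim h\,a(h)^2\int_0^\infty u^{d-1}(1+u)^{d-1}du ,
\]
so \eqref{cov} holds. Put
\[
S_n(t)=v_n^{-1/2}\sum_{k=1}^{[nt]}Y_k,\qquad A_n(s)=\sum_{k=1}^na(T_k-s),\qquad \bar A_n(s)=\sum_{k=1}^n|a(T_k-s)|.
\]
Given $T$, we have $\sum_{k\le n}Y_k=\varepsilon(A_n)$.

In continuous time $a$ may be unbounded. As in \citet{OP2}, we truncate it. Let $a'=a\ind{|a|\le K}$ and $a''=a-a'$, so that $|a''|_2\to0$ as $K\to\infty$. Define $A_n',\bar A_n'$ and $A_n'',\bar A_n''$ from these two kernels.

\begin{lem}\label{coef}
(i) We have $|\bar A_n|_2^2\le CH_n$, and $\E|\bar A_n''|_2^2\le Cn|a''|_2^2$ for large $K$, with $C$ independent of $n$ and $K$. For fixed $K$, $\E|\bar A_n'|_\infty^4=o(n^2)$.\\
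(ii) Let $\varepsilon$ be any noise, and let $0\le f_1\le\dots\le f_n$ be deterministic elements of $L^2(\mathbb T)$. Then
\[
\E\max_{k\le n}\varepsilon(f_k)^2\le C\sigma_\varepsilon^2|f_n|_2^2
\]
with an absolute constant $C$. If $\E\varepsilon_1^4<\infty$, then $\E\max_{k\le n}\varepsilon(f_k)^4\le C(|f_n|_2^4+|f_n|_\infty^4)$, with $C$ depending on the noise only.
\end{lem}
\begin{proof}
See Section 4.
\end{proof}

\begin{prop}\label{mix}
Assume \eqref{lin} and \eqref{a}, and let the law of $\Delta_1$ be arbitrary.\\
(i) Let $\xi_n=\sum_{j=1}^pu_jS_n(t_j)$, with fixed $u_j\in\mathbb R$ and $t_j\in[0,1]$. Then
\[
\E e^{i\xi_n}-\E e^{-\Var(\xi_n|T)/2}\to0 .
\]
(ii) The processes $S_n(\cdot)$ are tight in $D[0,1]$, and all their limit points have continuous paths.
\end{prop}

\begin{proof}
(i) Given $T$, we have $\xi_n=\varepsilon(f_n)$ with $f_n=v_n^{-1/2}\sum_ju_jA_{[nt_j]}$, and $\Var(\xi_n|T)=|f_n|_2^2$. Define $f_n'$ in the same way from $a'$. Replacing $f_n$ by $f_n'$ changes each of the two expectations by at most $\E|f_n-f_n'|_2$. This is at most $C|a''|_2$, by Lemma \ref{coef}(i) and $n=O(v_n)$. So it is enough to treat $f_n'$ for fixed $K$.

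For deterministic $f$ with $|f|_\infty$ small we have $\E e^{i\varepsilon(f)}=\exp\int\Psi(f(s))\,ds$, where $\Psi(u)=\log\E e^{iu\varepsilon_1}\sim-u^2/2$ at $0$. Hence $\E e^{i\varepsilon(f)}-e^{-|f|_2^2/2}\to0$ as $|f|_\infty\to0$, uniformly for bounded $|f|_2$. By Lemma \ref{coef}(i), $|f_n'|_2$ is bounded in probability and $|f_n'|_\infty\to0$ in probability. Conditioning on $T$ and bounded convergence complete the proof.

(ii) Let $\Sigma_n=\max_{k\le n}|Y_1+\dots+Y_k|$. We first show that $\Sigma_n^2/v_n$ is uniformly integrable. Given $\eta>0$, write $\varepsilon=\varepsilon'+\varepsilon''$, where the noise $\varepsilon'$ has a finite fourth moment and $\sigma_{\varepsilon''}\le\eta$. In discrete time this is done by truncating and centering. In continuous time $\varepsilon''$ consists of the compensated large jumps. Then
\[
\varepsilon(A_k)=\varepsilon'(A_k')+\varepsilon''(A_k')+\varepsilon(A_k'').
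\]
Splitting $a'$ and $a''$ into positive and negative parts writes $A_k'$ and $A_k''$ as differences of nonnegative functions that increase with $k$. We apply Lemma \ref{coef}(ii) given $T$, and then Lemma \ref{coef}(i) and Lemma \ref{tech}(iii)--(iv). This gives
\[
\E\max_{k\le n}\varepsilon'(A_k')^4\le C_{K,\eta}\,v_n^2,\qquad
\E\max_{k\le n}\big(\varepsilon''(A_k')+\varepsilon(A_k'')\big)^2\le C(\eta^2+|a''|_2^2)\,v_n,
\]
with $C$ independent of $K$ and $\eta$. Uniform integrability follows.

Now fix $x>0$ and $0<\delta<1$, and cut the indices into blocks of length $l=\lceil n\delta\rceil$. As $w_n/n$ is nondecreasing, $v_l\le2\delta v_n$ for large $n$. Since $Y$ is strictly stationary,
\[
P\Big(\sup_{|t-s|\le\delta}|S_n(t)-S_n(s)|>3x\Big)\le\frac2\delta\,P\Big(\frac{\Sigma_l^2}{v_l}>\frac{x^2}{2\delta}\Big).
\]
By uniform integrability the right-hand side tends to $0$ with $\delta$, uniformly in $l$. This proves (ii) \citep[Theorem 15.5]{Bil}.
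\end{proof}

We now describe the limits. For $r<\alpha\le1$ let $L$ be the subordinator with $\E e^{-\lambda L_t}=e^{-t\lambda^\alpha}$, so that $L_t=t$ when $\alpha=1$. For $0\le s\le t\le1$ put
\[
Z_\alpha(s,t)=C_{\alpha,r}\int_{[s,t]^2}|L_x-L_y|^{-r}dx\,dy\quad(r<\alpha\le1),\qquad Z_r(s,t)=t-s,
\]
and let $Z(\alpha,d)=Z_\alpha(0,1)$. For $r<\alpha<1$ this is the variable of \citet{OP1}, while $Z(r,d)=Z(1,d)=1$. Since
\[
\E L_1^{-r}=\frac1{\Gamma(r)}\int_0^\infty\lambda^{r-1}e^{-\lambda^\alpha}d\lambda=\frac{\Gamma(r/\alpha)}{\alpha\Gamma(r)},
\]
self-similarity gives $\E Z(\alpha,d)=1$.

Let $B_\alpha$ be the process which, given $Z_\alpha$, is centered Gaussian, starts at $0$, and has increments $B_\alpha(t)-B_\alpha(s)$ of variance $Z_\alpha(s,t)$. Then $B_r$ is Brownian motion, and $B_1$ is fractional Brownian motion with Hurst index $d+1/2$. Finally, $N$ is a standard normal variable independent of everything else.

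\begin{thm}\label{main}
Let $X$ satisfy \eqref{lin} and \eqref{a}, and let $\Delta_1$ have any law on $\mathbb T\cap(0,\infty)$.\\
(i) The following statements are equivalent.
\begin{enumerate}
\item[(a)] For some constants $c_n$ and $s_n>0$, $s_n^{-1}\big(\sum_{k=1}^nY_k-c_n\big)$ has a nondegenerate limit law.
\item[(b)] $S_n(1)$ converges in distribution.
\item[(c)] $S_n(\cdot)$ converges in distribution in $D[0,1]$.
\item[(d)] $\Var(\sum_{k=1}^nY_k)$ is regularly varying.
\item[(e)] $\D\alpha$ holds for some $\alpha\in[1-2d,1]$.
\end{enumerate}
(ii) Under $\D\alpha$, the process $B_\alpha$ has a continuous version and $S_n(\cdot)\tod B_\alpha$ in $D[0,1]$. In particular $S_n(1)\tod\sqrt{Z(\alpha,d)}\,N$.\\
(iii) $S_n(1)\tod N$ if and only if $m$ or $W$ is slowly varying. For each $1-2d<\alpha<1$, $S_n(1)\tod\sqrt{Z(\alpha,d)}\,N$ if and only if $P(\Delta_1>x)\in\RV(-\alpha)$.
\end{thm}

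Every step distribution falls in exactly one row of the following table. By Remark \ref{ex}, the last row is not empty.
\begin{center}
\begin{tabular}{llll}
\hline
Steps & Index of $v_n$ & Limit of $S_n(1)$ & Limit of $S_n(\cdot)$\\
\hline
$\D1$ & $1+2d$ & $N$ & fractional Brownian motion\\
$\D\alpha$, $r<\alpha<1$ & $2-r/\alpha$ & $\sqrt{Z(\alpha,d)}\,N$ & $B_\alpha$, not Gaussian\\
$\D r$ & $1$ & $N$ & Brownian motion\\
all others & none & none & none\\
\hline
\end{tabular}
\end{center}

\noindent{\bf Proof of Theorem \ref{main}.} We prove three statements about $H_n$ and then deduce the theorem from them.

First, under $\D\alpha$, jointly for finitely many pairs $s<t$,
\begin{equation}\label{suff}
\frac{H(\{k:ns<k\le nt\})}{w_n}\tod Z_\alpha(s,t).
\end{equation}
Second, suppose that
\begin{equation}\label{hyp}
\frac{H_n}{w_n}\tod Z\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{2w_n}{w_{2n}}<1 .
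\end{equation}
Then for every integer $c\ge2$ both limits below exist, and
\begin{equation}\label{key}
\lim_{n\to\infty}\frac{w_{cn}}{w_n}=c^{2-r}\lim_{k\to\infty}\frac{\|Z\|_k}{\|Z\|_{ck}} .
\end{equation}
Third,
\begin{equation}\label{degen}
\frac{H_n}{w_n}\overset P\to1\quad\Longrightarrow\quad w_n\text{ is regularly varying}.
\end{equation}

\medskip\noindent{\bf Proof of \eqref{suff} when $\alpha=r$.}
By Proposition \ref{var}, $w_n\in\RV(1)$. Fix $M$ and take disjoint blocks $I_1,\dots,I_M$ of length $l=[n/M]$ in $\{1,\dots,n\}$. The variable $H_n-\sum_iH(I_i)$ is nonnegative, with mean $w_n-Mw_l=o(w_n)$. By independence and Lemma \ref{tech}(iii),
\[
\Var\Big(\sum_iH(I_i)\Big)\le16Mw_l^2\le\frac{16w_n^2}M .
\]
Hence $\limsup_n\E|H_n/w_n-1|\le4/\sqrt M$ for every $M$, so $H_n/w_n\to1$ in $L^1$. Together with $w_{[nt]-[ns]}/w_n\to t-s$, this gives \eqref{suff}.

\medskip\noindent{\bf Proof of \eqref{suff} when $r<\alpha\le1$.}
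By \eqref{wn}, $T_n/b_n\tod L_1$. For a random walk this implies $T_{[n\cdot]}/b_n\tod L$ in $D[0,1]$ \citep[Theorem 16.14]{Kal}. By Skorokhod's representation we may assume that this convergence is almost sure. Then $T_{\lceil nx\rceil}/b_n\to L_x$ at every continuity point $x\in(0,1)$ of $L$. As $L$ is strictly increasing and $g\in\RV(-r)$, the second part of \eqref{wn} yields
\[
\frac{n^2}{w_n}\,g\big(T_{\lceil nx\rceil}-T_{\lceil ny\rceil}\big)\to C_{\alpha,r}|L_x-L_y|^{-r}
\]
almost everywhere on $\Omega\times[0,1]^2$. Both sides are nonnegative with integral $1$ on this space. By Scheff\'e's lemma the convergence holds in $L^1(\Omega\times[0,1]^2)$. Integrating over $([ns]/n,[nt]/n]^2$ gives \eqref{suff}.

\medskip\noindent{\bf Proof of \eqref{key}.}
Let $z_k=\|Z\|_k$. By Lemma \ref{tech}(iii), $\|H_n\|_k/w_n\to z_k$ and $1\le z_k\le2k$ for every integer $k\ge1$. Fix $0<\eta<1/2$. By \eqref{hyp} we can choose a power $M$ of $2$ so large that
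\begin{equation}\label{M}
\limsup_{l\to\infty}\frac{5Mw_l}{w_{Ml}}\le\eta .
\end{equation}
This $M$ does not depend on $k$.

\smallskip\noindent{\it Step 1: reduction to $M$ epochs.}
On the convex cone of vectors $x=(x_0\le x_1\le\dots\le x_M)$ define
\begin{equation}\label{F}
F_l(x)=\frac{2l^2}{w_{Ml}}\sum_{\substack{0\le i<i'\le M\\ i'-i\ge2}}g(x_{i'}-x_i).
\end{equation}
Let $\tau^l=(T_0,T_l,\dots,T_{Ml})$ and $I_i=\{(i-1)l+1,\dots,il\}$. For $1\le i<i'\le M$, monotonicity gives
\[
l^2g\big(T_{i'l}-T_{(i-1)l}\big)\le H(I_i,I_{i'})\le l^2g\big(T_{(i'-1)l}-T_{il}\big).
\]
Summing the left inequality over all $i<i'$ shows that $w_{Ml}F_l(\tau^l)\le H_{Ml}$. By the right inequality, the pairs of blocks with $|i-i'|\ge3$ contribute at most $w_{Ml}F_l(\tau^l)$ to $H_{Ml}$. For the other pairs we use $2H(I_i,I_{i'})\le H(I_i)+H(I_{i'})$, which holds because $g$ is positive definite. Thus
\begin{equation}\label{sand}
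0\le\frac{H_{Ml}}{w_{Ml}}-F_l(\tau^l)\le\frac5{w_{Ml}}\sum_{i=1}^MH(I_i).
\end{equation}
By Minkowski's inequality and \eqref{M}, for every $k\ge1$,
\begin{equation}\label{norms}
(1-\eta)z_k\le\liminf_{l\to\infty}\|F_l(\tau^l)\|_k\le\limsup_{l\to\infty}\|F_l(\tau^l)\|_k\le z_k .
\end{equation}

\smallskip\noindent{\it Step 2: passing from $l$ to $cl$.}
Let $\tau_1,\dots,\tau_c$ be independent copies of $\tau^l$, and let $\bar\tau$ be their average. Then $c\bar\tau$ has the law of $\tau^{cl}$. The function $F_l$ is a sum of log-convex functions, so it is log-convex, and $F_l(\bar\tau)^c\le F_l(\tau_1)\cdots F_l(\tau_c)$. Independence gives
\begin{equation}\label{upper}
\|F_l(\bar\tau)\|_{ck}\le\|F_l(\tau^l)\|_k\le2k .
\end{equation}
Since $g\in\RV(-r)$, for each $\delta>0$ there is $u_0$ such that
\[
|c^rg(cu)-g(u)|\le\delta g(u)+c\ind{u\le u_0},\qquad u\ge0 .
\]
By Lemma \ref{tech}(i), the probability that two coordinates of $\bar\tau$ differ by at most $u_0$ is exponentially small in $l$. Also $l^2/w_{Ml}\le l$. With \eqref{upper}, this shows that $\|c^rF_l(c\bar\tau)-F_l(\bar\tau)\|_{ck}\to0$ as $l\to\infty$. Since $w_{cMl}F_{cl}=c^2w_{Ml}F_l$, we obtain, for fixed $k$,
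\begin{equation}\label{scale}
\frac{w_{cMl}}{w_{Ml}}\,\|F_{cl}(\tau^{cl})\|_{ck}=c^{2-r}\|F_l(\bar\tau)\|_{ck}+o(1).
\end{equation}

\smallskip\noindent{\it Step 3: the first inequality in \eqref{upper} is almost sharp for large $k$.}
Write $F=F_l(\tau^l)$. By \eqref{sand} and Lemma \ref{tech}(iii),
\[
\E\big(F^k\ind{F>64k^2}\big)\le(64k^2)^{-k}(4k)^{2k}=4^{-k}.
\]
By \eqref{norms}, $\E F^k\ge2^{-k}$ for large $l$. So the event $\{F\le64k^2\}$ carries at least half of $\E F^k$.

Let $\Phi(x)$ be the vector whose coordinates are the terms of \eqref{F}, each with the factor $2l^2/w_{Ml}$. It has at most $M^2$ nonnegative coordinates, and their sum is $F_l(x)$. On $\{F\le64k^2\}$, the vector $\Phi(\tau^l)$ lies in one of at most
\[
\nu_k=\big(1+64k^2M^2/\eta\big)^{M^2}
\]
cubes of the grid of mesh $\eta/M^2$. One of these cubes therefore satisfies
\[
p\,(y+\eta)^k\ge\frac{\E F^k}{2\nu_k},
\]
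where $p$ is the probability that $\Phi(\tau^l)$ lies in it, and $y\ge0$ is the sum of the coordinates of its lower corner.

With probability $p^c$, all of $\Phi(\tau_1),\dots,\Phi(\tau_c)$ lie in this cube. Each coordinate of $\Phi$ is a monotone function of a linear form, so its value at $\bar\tau$ is at least the smallest of its values at $\tau_1,\dots,\tau_c$. Hence $F_l(\bar\tau)\ge y$ on this event. For large $l$ we get
\begin{equation}\label{lower}
\|F_l(\bar\tau)\|_{ck}\ge p^{1/k}y\ge(2\nu_k)^{-1/k}\|F_l(\tau^l)\|_k-\eta .
\end{equation}

\smallskip\noindent{\it Step 4: passage to the limit.}
Let $\underline\chi$ and $\overline\chi$ be the lower and upper limits of $w_{cn}/w_n$. As $w_{n+1}\sim w_n$, they can be computed along the multiples of $M$. Insert \eqref{norms}, \eqref{upper} and \eqref{lower} in \eqref{scale}, and use $z_k\ge1$. For every $k$ this gives
\[
c^{2-r}\frac{z_k}{z_{ck}}\Big((1-\eta)(2\nu_k)^{-1/k}-\eta\Big)\le\underline\chi\le\overline\chi\le\frac{c^{2-r}}{1-\eta}\,\frac{z_k}{z_{ck}} .
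\]
Since $\nu_k$ is a polynomial in $k$, $(2\nu_k)^{-1/k}\to1$. Letting $k\to\infty$ and then $\eta\to0$, we find
\[
c^{2-r}\limsup_{k\to\infty}\frac{z_k}{z_{ck}}\le\underline\chi\le\overline\chi\le c^{2-r}\liminf_{k\to\infty}\frac{z_k}{z_{ck}} .
\]
This proves \eqref{key}.

\medskip\noindent{\bf Proof of \eqref{degen}.}
By Lemma \ref{tech}(iii), $H_n/w_n\to1$ in $L^1$. We first show that
\begin{equation}\label{conc}
\theta_n\,\E\Big|\frac{g(T_n)}{\rho(n)}-1\Big|\to0 .
\end{equation}
Convexity of $\rho$ gives $\rho(h)\ge(n-h)(\rho(n)-\rho(n+1))$ for $h<n$. Summing over $h$,
\begin{equation}\label{diff}
\rho(n)-\rho(n+1)\le2V_n/n^2 .
\end{equation}
Fix $0<\delta<1/2$ and let $l=[\delta n]$. Let $I,I_0,J$ be consecutive blocks of lengths $l,n,l$, starting at $1$, and put $G=H(I,J)/l^2$. We have
\[
2H(I,J)=H(I\cup I_0\cup J)-H(I\cup I_0)-H(I_0\cup J)+H(I_0).
\]
The four blocks on the right have lengths between $n$ and $2n$, and $w_{2n}\le8nV_n$. Hence $\E|G-\E G|=o(V_n/n)$. Moreover $G\le g(T_{l+n}-T_l)$ and $\E G\ge\rho(n+2l)$. By convexity and \eqref{diff},
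\[
\E|g(T_n)-\rho(n)|\le2\big(\rho(n)-\rho(n+2l)\big)+\E|G-\E G|\le(8\delta+o(1))\frac{V_n}n .
\]
Letting $\delta\to0$ proves \eqref{conc}.

Now let $n\to\infty$ along any set on which $\theta_n$ is bounded away from $0$. By \eqref{conc}, $g(T_n)/\rho(n)\to1$ in $L^1$. Put $t_n=g^{-1}(\rho(n))$, which tends to infinity. Since $g$ is decreasing and in $\RV(-r)$, $T_n/t_n\to1$ in probability. For every integer $c\ge2$, adding $c$ independent copies gives $T_{cn}/t_n\to c$, and so $g(T_{cn})/\rho(n)\to c^{-r}$ in probability. These variables are dominated by $g(T_n)/\rho(n)$, hence uniformly integrable. Thus, along such a set,
\begin{equation}\label{ratio}
\rho(cn)/\rho(n)\to c^{-r}.
\end{equation}

If $\theta_n\to0$, then $w_n\in\RV(1)$ by Proposition \ref{var}. Otherwise choose $0<\eta<\limsup\theta_n$ with $1+\eta<2^{1-r}$. By \eqref{ratio} and $V_{2n}\le(1+\theta_n)V_n$, every large $n$ with $\theta_n\ge\eta$ satisfies
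\[
\theta_{2n}\ge\frac{2\rho(2n)}{\rho(n)}\,\frac{\theta_n}{1+\theta_n}\ge(1+\eta)\frac{\eta}{1+\eta}=\eta .
\]
So there is $n_0$ such that $\theta_{2^jn_0}\ge\eta$ for all $j\ge0$. As $\theta_n\ge\theta_{n'}/2$ for $n\le n'\le2n$, we get $\theta_n\ge\eta/2$ for all $n\ge n_0$. Hence \eqref{ratio} holds along the full sequence, and \eqref{diff} gives $\rho(n+1)\sim\rho(n)$. By (R), $\rho\in\RV(-r)$, so $w_n\in\RV(2-r)$ by \eqref{wrho}. This proves \eqref{degen}.

\medskip\noindent{\bf Proof of (ii).}
By Lemma \ref{tech}(iv) and \eqref{suff}, the conditional variances $\Var(S_n(t)-S_n(s)\,|\,T)$ converge jointly in distribution to $Z_\alpha(s,t)$. By polarization, the conditional covariances of $S_n(\cdot)$ converge jointly to those of $B_\alpha$. Proposition \ref{mix}(i) then gives the convergence of the finite-dimensional distributions. Proposition \ref{mix}(ii) gives tightness and the continuity of the limit.

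\medskip\noindent{\bf Proof of (i).}
Proposition \ref{var} gives (d)$\Leftrightarrow$(e), part (ii) gives (e)$\Rightarrow$(c), and (c)$\Rightarrow$(b) is clear.

By Lemma \ref{tech}(iii), every subsequence has a further subsequence along which $H_n/w_n\tod Z$ for some $Z$ with $\E Z=1$. By Lemma \ref{tech}(iv) and Proposition \ref{mix}(i), $S_n(1)\tod\sqrt ZN$ along it. So every limit point of $S_n(1)$ has mean $0$ and variance $1$. In particular (b)$\Rightarrow$(a).

Assume (a), with limit $\xi$. By the convergence of types theorem, each limit point $\sqrt ZN$ has the law of an increasing affine function of $\xi$. It must then have the law of $(\xi-\E\xi)/\sqrt{\Var\,\xi}$, which does not depend on the subsequence. Since $\E e^{iu\sqrt ZN}=\E e^{-u^2Z/2}$, the law of $Z$ does not depend on the subsequence either. Hence $H_n/w_n\tod Z$ along the full sequence.

Recall that $2w_n\le w_{2n}$. Suppose first that $\limsup2w_n/w_{2n}<1$. By \eqref{key}, $w_{cn}/w_n$ has a limit in $[c,c^{2-r}]$ for $c=2,3$, so $w_n$ is regularly varying by (R).

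Otherwise $2w_n/w_{2n}\to1$ along a subsequence. Along it, the nonnegative variable $H_{2n}-H_n-H(\{n+1,\dots,2n\})$ has mean $o(w_{2n})$. So $Z$ has the law of the average of two independent copies of itself. As its variance is finite, $Z=1$ almost surely, and $w_n$ is regularly varying by \eqref{degen}. In both cases (d) follows from $v_n\sim\kappa w_n$.

\medskip\noindent{\bf Proof of (iii).}
Let $r<\alpha<1$ and take any step distribution satisfying $\D\alpha$. Then \eqref{hyp} holds with $Z=Z(\alpha,d)$, and $w_{2n}/w_n\to2^{2-r/\alpha}$. By \eqref{key},
\[
\lim_{k\to\infty}\frac{\|Z(\alpha,d)\|_{2k}}{\|Z(\alpha,d)\|_k}=2^{\,r/\alpha-r}>1 .
\]
So $Z(\alpha,d)$ is not constant, and its law determines $\alpha$. The laws of $\sqrt{Z(\alpha,d)}N$, $r<\alpha<1$, are therefore distinct from each other and from that of $N$. Part (iii) now follows from (i) and (ii).\qed

\section{Proofs of Lemmas \ref{tech} and \ref{coef}}

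\noindent{\bf Proof of Lemma \ref{tech}.}
(i) Apply Markov's inequality to $e^{-T_h}$.

(ii) We have $w_n=\sum_{j,k=1}^n\rho(|j-k|)$ and $\rho(0)=1$, which gives the identity. As $\rho$ decreases, each row of this double sum lies between $V_n$ and $2V_n$. The ratio $w_n/n$ is the average of the increasing sequence $2V_k-1$, $k\le n$, and $w_n-w_{n-1}\le2w_n/n$.

(iii) This is the classical moment argument of \citet{Kha}. With $h_0=0$, monotonicity of $f$ gives
\[
\Big(\sum_{h=0}^{n-1}f(T_h)\Big)^k\le k!\sum_{0\le h_1\le\dots\le h_k<n}\ \prod_{i=1}^kf(T_{h_i}-T_{h_{i-1}}).
\]
By independence the expectation is at most $k!\,(\sum_{h<n}\E f(T_h))^k$, and $k!\le k^k$. Finally $H_n\le2\sum_{j=1}^n\sum_{h=0}^{n-1}g(T_{j+h}-T_j)$, so $\|H_n\|_k\le2knV_n\le2kw_n$.

(iv) Suppose first that $V_n\to\infty$, and let $\kappa=\lim_{x\to\infty}\sigma_X(x)/g(x)$. For $\delta>0$ there is $x_0$ such that
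\[
|\sigma_X(x)-\kappa g(x)|\le\delta g(x)+C\ind{|x|\le x_0}.
\]
By (i), $\E|Q_n-\kappa H_n|\le\delta w_n+O(n)$. Since $n=o(w_n)$, the claim follows.

Suppose now that $V_\infty=\sum_h\rho(h)<\infty$. We use a law of large numbers, as \citet{OP1} do in their summable case. For fixed $h$, the variables $\sigma_X(T_{j+h}-T_j)$ are bounded, stationary and $h$-dependent, so their averages converge in $L^1$ to their mean. As $|\sigma_X|\le Cg$, the lags larger than $h_0$ contribute at most $C\sum_{h>h_0}\rho(h)$ to $Q_n/n$ in $L^1$. Hence $Q_n/n$ converges in $L^1$ to a constant $s^2\ge0$. In the same way $H_n/n\to2V_\infty-1$. It remains to show that $s^2>0$, and then $\kappa=s^2/(2V_\infty-1)$.

Since $\sum_hg(hx)=\infty$ for every $x>0$, the variable $\Delta_1$ is not constant. Its characteristic function $\varphi$ therefore satisfies $|\varphi|<1$ outside a countable set. The spectral measure $\mu$ of $X$ is nonzero, and it has no atom because $\sigma_X(h)\to0$. By Fatou's lemma,
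\[
s^2=\lim_{n\to\infty}\int\frac1n\E\Big|\sum_{k=1}^ne^{i\lambda T_k}\Big|^2\mu(d\lambda)\ge\int\frac{1-|\varphi(\lambda)|^2}{|1-\varphi(\lambda)|^2}\,\mu(d\lambda)>0 .
\]
This completes the proof.\qed

\medskip\noindent{\bf Proof of Lemma \ref{coef}.}
(i) The kernel $|a|$ also satisfies \eqref{a}. Its covariance function is therefore at most $Cg$, which gives $|\bar A_n|_2^2\le CH_n$.

The kernel $a$ is bounded outside some interval $[0,x_0]$, so $a''$ vanishes outside this interval for large $K$. By the Cauchy--Schwarz inequality,
\[
\int|a''(T_j-s)\,a''(T_k-s)|\,ds\le|a''|_2^2\,\ind{|T_j-T_k|\le x_0}.
\]
Summing over $j,k$ and using Lemma \ref{tech}(i) gives the second bound.

For the third, fix $d<d'<1/2$ and let $f(x)=(1+x)^{d'-1}$, so that $|a'|\le C_Kf$ on $[0,\infty)$. Considering, for each $s$, the first $j\ge1$ with $T_j\ge s$, we get
\[
|\bar A_n'|_\infty\le C_K\max_{j\le n}\sum_{h=0}^{n-1}f(T_{j+h}-T_j).
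\]
Choose $\delta>0$ with $e^\delta q<1$. By Lemma \ref{tech}(i), $\E f(T_h)\le f(\delta h)+(e^\delta q)^h$, so $\sum_{h<n}\E f(T_h)=O(n^{d'})$. By Lemma \ref{tech}(iii), the $L^k(P)$ norm of the maximum above is $O(n^{1/k+d'})$. It suffices to take $k\ge4$ with $1/k+d'<1/2$.

(ii) Consider first finite sums $\sum_jf_k(j)\zeta_j$, where the $\zeta_j$ are independent and centered. Let $e_j$ be independent symmetric signs, independent of the $\zeta_j$. Put $f_0=0$ and
\[
M_k=\sum_jf_k(j)\zeta_je_j,\qquad G_k=\sum_jf_k(j)^2\zeta_j^2 .
\]
By symmetrization, $\E\max_k|\sum_jf_k(j)\zeta_j|^p\le2^p\,\E\max_k|M_k|^p$ for $p\ge1$. For $i<k$ we have $(f_k-f_i)^2\le f_k^2-f_i^2$, and so
\[
\E\big((M_k-M_i)^4\,\big|\,\zeta\big)\le3(G_k-G_i)^2 .
\]
By Theorem 1 of \citet{Mor}, such bounds for all $0\le i<k\le n$, with $G_k$ nondecreasing, imply $\E(\max_kM_k^4\,|\,\zeta)\le CG_n^2$ with an absolute constant. Jensen's inequality gives $\E(\max_kM_k^2\,|\,\zeta)\le CG_n$. Moreover
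\[
\E G_n=\sum_jf_n(j)^2\,\E\zeta_j^2,\qquad \E G_n^2\le(\E G_n)^2+\sum_jf_n(j)^4\,\E\zeta_j^4 .
\]

In discrete time, take $\zeta_j=\varepsilon_j$ and restrict the $f_k$ to a finite window. In continuous time, also replace the $f_k$ by their averages on dyadic intervals of length $\delta\le1$, and let the $\zeta_j$ be the increments of the noise on these intervals. Then $\E\zeta_j^2=\sigma_\varepsilon^2\delta$, and $\E\zeta_j^4\le C\delta$ if $\E\varepsilon_1^4<\infty$. These operations preserve the order of the $f_k$ and do not increase $|f_k|_2$ or $|f_k|_\infty$. Since $\int f^4\le|f|_2^4+|f|_\infty^4$, both inequalities hold for the modified functions. The modified functions converge to the $f_k$ in $L^2(\mathbb T)$ as the window grows and $\delta\to0$, and Fatou's lemma completes the proof.\qed

\end{document}
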